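\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\bar{\mathbf{b}}}
\newcommand{\bx}{\bar{\mathbf{x}}}
\newcommand{\bz}{\bar{\mathbf{0}}}
\newcommand{\PW}{\mathsf{PW}_{\boldsymbol{\Omega}}(\R^D)}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{A Short Proof of Recovery from\\ Multi-Dimensional Modulo-Hysteresis Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two reconstruction theorems of Florescu and Bhandari for bandlimited signals folded by the multi-dimensional modulo-hysteresis operator, under their sampling conditions. The first theorem gives exact recovery from noiseless samples, up to an additive constant. The second bounds the probability of correct unfolding under independent Gaussian noise, on a window made of complete bands. The original proof detects folding times, signs and band offsets with differences of order $N$. We replace these steps by one rule: predict an average of samples and round. The sampling conditions already make a single neighboring sample a good enough predictor, except in one noisy case, where two samples suffice. We obtain the stated probability bound for every $N\ge1$, which also repairs a variance computation in the original proof.
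\end{abstract}

\section{Introduction}

Sampling theory assumes that a sample can take any value, whereas an analog-to-digital converter saturates outside a fixed range. One remedy is to fold the signal into that range before sampling and to undo the folds numerically. The mathematical task is then to show that the folds can be undone, also in the presence of noise.

\subsection{Unlimited sensing with hysteresis}

Bhandari, Krahmer and Raskar \cite{BKR} showed that a sufficiently oversampled bandlimited function can be recovered, up to a constant, from its modulo samples. Florescu, Krahmer and Bhandari \cite{FKB} added hysteresis, which keeps the folds apart. Florescu and Bhandari \cite{FB} then introduced an operator in $D$ dimensions that folds a whole cross-section of a band at once, so that noise can be averaged over the cross-section. Their main results are a noiseless and a noisy reconstruction theorem \cite[Theorems 2 and 3]{FB}. Throughout, we refer to the arXiv version of that paper, which contains the only earlier proof we know.

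\paragraph{Motivation for a new proof}
In \cite{FB}, an $N$-th order difference turns each fold into a pulse. One has to detect the pulses, show that they do not overlap, and read off their positions and signs. A second detector finds the offsets between bands. However, the conditions imposed to keep the pulses apart also force neighboring input samples to differ by less than half a fold. The samples can therefore be unfolded by rounding.

\paragraph{Contributions}
Under the sampling conditions of \cite{FB}:
\begin{enumerate}[label=$\mathrm{C}_{\arabic*})$,leftmargin=*]
\item We deduce the noiseless theorem from this observation, without using one of the four hypotheses.
\item We prove the noisy theorem by rounding averages, for all $D\ge2$ and $N\ge1$ and with the stated constants.
\end{enumerate}
As in the proof in \cite{FB}, the noise samples are independent and the observed bands are complete. Remark \ref{rem:window} explains an index shift that completeness requires. No result of \cite{FB} is assumed.

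\paragraph{Notation}
Let $D\ge2$. We write $\mathbf{x}=[x_1,\bx]\in\R\times\R^{D-1}$ and denote the coordinate vectors by $\be_d$. The sampling lattice is $\mathbf{VT}\Z^D$, where $\mathbf{V}$ is invertible and $\mathbf{T}=\mathrm{diag}\{T_1,\dots,T_D\}$ with $T_d>0$. For a real input $f$, put $g(\mathbf{x})=f(\mathbf{Vx})$ and $F=\|f\|_\infty$. We write $f\in\PW$ if $g\in L^2(\R^D)$ has its Fourier transform supported in $\prod_d[-\Omega_d,\Omega_d]$. The average of a sequence $u$ over a finite set $S$ is $\avg{u}_S$. The multiple of $h$ nearest to $t$ is $[t]_h$, with ties broken arbitrarily. Euler's number is $\e$.

\section{Modulo acquisition and recovery}

\subsection{Preliminaries}

We use two classical inequalities. Bernstein's inequality \cite[Chapter 11]{Boas} states that if an entire function of exponential type at most $\Omega$ is bounded by $F$ on $\R$, then its $j$-th derivative is bounded by $\Omega^jF$ on $\R$. For $f\in\PW$ the Fourier transform of $g$ is integrable, and the inversion formula shows that $g$ is entire of type at most $\Omega_d$ in $x_d$. Hence
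\begin{equation}\label{eq:bern}
\|\partial_d^{\,j}g\|_\infty\le\Omega_d^{\,j}F,\qquad j=1,2.
\end{equation}

\v{S}id\'ak's inequality \cite{Sidak} states that a centered Gaussian vector $(X_i)$ with any covariance satisfies $\Pr\{|X_i|<t_i\ \forall i\}\ge\prod_i\Pr\{|X_i|<t_i\}$ for all $t_i>0$. A standard normal $Z$ satisfies $\Pr\{|Z|\ge t\}\le\e^{-t^2/2}$, because $(t+s)^2\ge t^2+s^2$ for $s,t\ge0$. Thus, for positive variances,
\begin{equation}\label{eq:gauss}
\Pr\{|X_i|<t_i\ \forall i\}\ge\prod_i\Big(1-\e^{-t_i^2/(2\operatorname{Var}X_i)}\Big).
\end{equation}

\subsection{Previous approaches to unfolding}

The decoding ideas used below are known. Rounding the difference of neighboring samples is Itoh's method for phase unwrapping \cite{Itoh}. Fanuel and Tyagi \cite{FT} apply it on multi-dimensional grids after local averaging. Rounding against a linear prediction from samples that are already unfolded is used by Ordentlich et al.\ \cite{OTHSW} and, for bandlimited signals, by Romanov and Ordentlich \cite{RO}. Averaging over the cross-sections of a band and over their faces comes from \cite{FB}.

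In one dimension, Yan et al.\ \cite{Yan} sharpen the bounds for difference-based recovery and show the benefit of low orders under bounded noise, and Beckmann and Jeschke \cite{BJ} study more general hysteresis encoders. What we add is that predictors with at most two terms attain the guarantees stated in \cite{FB} for every order $N$.

\subsection{The operator and its properties}

\begin{definition}[Multi-dimensional modulo-hysteresis \cite{FB}]\label{def:op}
Fix $B>0$ and $0<h<2\lambda/3$. For $\bb=[b_2,\dots,b_D]\in\Z^{D-1}$, let $\mathcal{R}_{\bb}=\prod_{d=2}^D[b_dB,(b_d+1)B)$, and call $\R\times\mathcal{R}_{\bb}$ a \emph{band}. In this band, start from
\[
\tau_0=0,\qquad \varepsilon_0=hM_{\bb},\qquad
M_{\bb}=\Big\lfloor\frac{\inf_{\bx\in\mathcal{R}_{\bb}}g(0,\bx)+\lambda}{h}\Big\rfloor-1,
\]
and define, for as long as the set below is nonempty,
\begin{align*}
\tau_{r+1}&=\inf\Big\{t>\tau_r:\ \sup_{\bx\in\mathcal{R}_{\bb}}|g(t,\bx)-\varepsilon_r|=\lambda\Big\},\\
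\varepsilon_{r+1}&=\varepsilon_r+h\,\mathrm{sign}\big(g(\tau_{r+1},B\bb)-\varepsilon_r\big).
\end{align*}
The \emph{residual} equals $\varepsilon_r$ on $[\tau_r,\tau_{r+1})\times\mathcal{R}_{\bb}$, with the last interval extending to infinity. For $x_1<0$ it is obtained by applying this construction to $g(-x_1,\bx)$ and reflecting back. The output at $\mathbf{Vx}$ is $g(\mathbf{x})$ minus the residual at $\mathbf{x}$.
\end{definition}

The sampling conditions of \cite{FB} are, for an integer $N\ge1$,
\begin{align}
FB\sqrt D\,\|\boldsymbol{\Omega}\|_2&<\min\{h/2,\,2\lambda-3h\},\tag{A1}\label{A1}\\
(T_d\Omega_d\e)^NF&<h/2\qquad(1\le d\le D),\tag{A2}\label{A2}\\
(N+1)T_1\Omega_1F&<h,\tag{A3}\label{A3}\\
(N+1)T_d&<B\qquad(2\le d\le D).\tag{A4}\label{A4}
\end{align}

\begin{prop}[Well-defined folds]\label{prop:op}
Let $f\in\PW$ satisfy \eqref{A1}. Then each band has finitely many folds, and $\Omega_1F(\tau_{r+1}-\tau_r)\ge h$ whenever $\tau_{r+1}$ exists.
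\end{prop}

The proof, in Section \ref{sec:proofs}, condenses those of \cite[Propositions 2 and 3]{FB}. For recovery we need the separation only for $r=0$.

\subsection{Problem formulation}

Let $\gamma[\bk]=g(\mathbf{T}\bk)$ and let $\varepsilon[\bk]$ be the residual at $\mathbf{T}\bk$. Given the acquisition parameters and the data
\[
y=\gamma-\varepsilon+\eta,
\]
where $\eta$ is noise, the problem is to find $\gamma+\eta$ up to one additive multiple of $h$. We will recover
\[
w=\gamma+\eta-hM_{\bz}.
\]
Call $A_{k,\bb}=\{\bk\in\Z^D:\ k_1=k,\ \mathbf{T}\bk\in\R\times\mathcal{R}_{\bb}\}$ a \emph{cell}. The recovery uses only two facts about the correction $w-y=\varepsilon-hM_{\bz}$.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item On each cell, $w-y$ is constant and belongs to $h\Z$.
\item On $A_{k,\bb}$ with $0\le k\le N+1$, it equals $h(M_{\bb}-M_{\bz})$.
\end{enumerate}
The first is immediate from Definition \ref{def:op}. The second holds because, by Proposition \ref{prop:op} and \eqref{A3}, no fold occurs in $[0,(N+1)T_1]$.

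\section{Predicting the input samples}

Put $\delta_d=T_d\Omega_dF$. By \eqref{eq:bern}, we have $|\gamma[\bk]-\gamma[\bk-\be_d]|\le\delta_d$. Condition \eqref{A3} bounds $\delta_1$, and \eqref{A1} and \eqref{A4} bound the other $\delta_d$:
\begin{equation}\label{eq:step}
\delta_1<\frac{h}{N+1},\qquad
\delta_d<\frac{B\Omega_dF}{N+1}<\frac{h}{2\sqrt2\,(N+1)}\quad(d\ge2).
\end{equation}
(If $f=0$, then $\delta_d=0$ and the final bounds are trivial.) We therefore predict a sample by its neighbor, with one exception:
\[
(P_du)[\bk]=
\begin{cases}
\frac32u[\bk-\be_1]-\frac12u[\bk-3\be_1],& N=2\text{ and }d=1,\\[2pt]
u[\bk-\be_d],&\text{otherwise}.
\end{cases}
\]
Both predictors preserve constants. Let $v_d$ be the sum of the squared coefficients of $u\mapsto u-P_du$. Thus $v_d=7/2$ in the exceptional case and $v_d=2$ otherwise. Finally, put
\[
\rho_d=2^{-N/2}\big(h/2-(T_d\Omega_d\e)^NF\big),
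\]
which is positive by \eqref{A2}.

\begin{prop}[Rounding margin]\label{prop:margin}
Let $f\in\PW$ and assume \eqref{A1}--\eqref{A4}. Then, for $1\le d\le D$,
\[
\|\gamma-P_d\gamma\|_\infty+\sqrt{v_d}\,\rho_d\le h/2.
\]
\end{prop}

The proof is a direct check, given in Section \ref{sec:proofs}.

\section{Input reconstruction}

\subsection{Recovery by rounding}

The first result is \cite[Theorem 2]{FB} without hypothesis \eqref{A2}.

\begin{theo}[Noiseless reconstruction]\label{th:clean}
Let $f\in\PW$ and $\eta=0$, and assume \eqref{A1}, \eqref{A3} and \eqref{A4} for some $N\ge1$. Then $\gamma-hM_{\bz}$ can be recovered exactly from the samples $y[\bk]$, $\bk\in\Z^D$.
\end{theo}

\begin{proof}
By (R2), $w[\mathbf{0}]=y[\mathbf{0}]$. If $\bk'=\bk\pm\be_d$, then $|w[\bk]-w[\bk']|<h/2$ by \eqref{eq:step}, and $w[\bk']-y[\bk']\in h\Z$ by (R1). Hence
\[
w[\bk']=y[\bk']+\big[\,w[\bk]-y[\bk']\,\big]_h.
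\]
Every point of $\Z^D$ is reached from $\mathbf{0}$ by finitely many such steps.
\end{proof}

The second result is \cite[Theorem 3]{FB}. As in that paper, we now assume that $n_d=B/T_d$ is an integer for $d\ge2$. Each cell then has $n=\prod_{d=2}^Dn_d$ points.

\begin{theo}[Noisy reconstruction]\label{th:noisy}
Let $f\in\PW$ and assume \eqref{A1}--\eqref{A4} for some $N\ge1$, with all $n_d$ integers. Let the $\eta[\bk]$ be independent $\mathcal{N}(0,\sigma^2)$ variables, $\sigma>0$. Suppose that $y$ is known on the cells $A_{k,\bb}$ with $1\le k\le K$ and $0\le b_d<Q_d$, and let $Q=\prod_{d=2}^DQ_d$ be the number of bands. Then $\gamma+\eta-hM_{\bz}$ can be recovered on all these cells with probability greater than
\begin{equation}\label{eq:main}
\big(1-\e^{-C^2}\big)^{KQ}\big(1-\e^{-\kappa^2}\big)^{Q},
\end{equation}
where, with $T_{\max}=\max_{d\ge2}T_d$,
\begin{align*}
C&=\frac{h/2-(T_1\Omega_1\e)^NF}{\sigma\sqrt{2^{N+1}}}\prod_{d=2}^D\sqrt{\frac{B}{T_d}},\\
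\kappa&=\frac{h/2-(\e\max_{d\ge2}T_d\Omega_d)^NF}{\sigma\sqrt{2^{N+1}}}\Big(\frac{B}{T_{\max}}\Big)^{(D-2)/2}.
\end{align*}
\end{theo}

\begin{proof}
\emph{The decoder.} We build an estimate $\widetilde\gamma$ one cell at a time. To \emph{round} a cell $A$ in direction $d$ using a set $S\subseteq A$ means to put
\begin{equation}\label{eq:rule}
\widetilde\gamma=y+\big[\avg{P_d\widetilde\gamma-y}_S\big]_h\quad\text{on }A.
\end{equation}
\begin{enumerate}
\item Put $\widetilde\gamma=y$ on $A_{1,\bz}$.
\item Visit the other cells $A_{1,\bb}$ in lexicographic order. Take the least $d\ge2$ with $b_d>0$, and round in direction $d$ using the face $S=\{\bk\in A_{1,\bb}:k_d=b_dn_d\}$.
\item In each band, for $k=2,\dots,K$, round $A_{k,\bb}$ in direction $1$ using $S=A_{k,\bb}$. If $N=2$, the cells with $k\in\{2,3\}$ instead copy the correction $\widetilde\gamma-y$ from $A_{1,\bb}$.
\end{enumerate}
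Every prediction uses only cells that have already been treated.

\emph{Correctness.} To each rounding step attach the variable $X=\avg{\eta-P_d\eta}_S$. Suppose that
\begin{equation}\label{eq:event}
|X|<\sqrt{v_d}\,\rho_d\quad\text{at every rounding step}.
\end{equation}
We show by induction that $\widetilde\gamma=w$. Step 1 and the copied corrections are covered by (R2). At a rounding step, (R1) gives $w-y=c\in h\Z$ on the current cell. Since the earlier cells are correct and $P_d$ preserves constants,
\[
\avg{P_d\widetilde\gamma-y}_S=c-\avg{w-P_dw}_S=c-\avg{\gamma-P_d\gamma}_S-X.
\]
By Proposition \ref{prop:margin} and \eqref{eq:event}, this differs from $c$ by less than $h/2$. So \eqref{eq:rule} returns $w$.

\emph{Probability.} Each $X$ is a fixed linear function of $\eta$, so these variables are jointly Gaussian and centered. The translates of $S$ that occur in a given $X$ are disjoint, so $\operatorname{Var}X=v_d\sigma^2/|S|$. By \eqref{eq:gauss}, the event \eqref{eq:event} has probability at least
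\[
\prod_{\text{rounding steps}}\Big(1-\e^{-|S|\rho_d^2/(2\sigma^2)}\Big).
\]
Step 3 contributes at most $(K-1)Q$ factors. They have $|S|=n$ and equal $1-\e^{-C^2}$. Step 2 contributes $Q-1$ factors. They have $|S|=n/n_d\ge(B/T_{\max})^{D-2}$ and are at least $1-\e^{-\kappa^2}$. Both numbers lie in $(0,1)$, so the product exceeds \eqref{eq:main}.
\end{proof}

\subsection{Comparison to recovery by fold detection}

Nothing in this subsection is needed for the two theorems.

The rule \eqref{eq:rule} and Proposition \ref{prop:margin} replace the bound on $N$-th order differences, the comparison of the offsets in adjacent bands \cite[Proposition 5]{FB}, the two detection results \cite[Propositions 6 and 7]{FB}, and the recovery of pulse positions and signs. \v{S}id\'ak's inequality serves only to obtain the product form of \eqref{eq:main}. A union bound in its place gives $1-KQ\e^{-C^2}-Q\e^{-\kappa^2}$.

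The argument also closes two gaps. First, the proof of \cite[Proposition 6]{FB} assigns the variance $2^N\sigma^2/n$ to the $N$-th difference of the averaged noise. Successive differences are correlated, and the true value is
\[
\frac{\sigma^2}{n}\sum_{j=0}^N\binom Nj^2=\binom{2N}{N}\frac{\sigma^2}{n},
\]
which is larger for $N\ge2$. For $N=2$ the factor is $6$ instead of $4$, while our predictor has $7/2$. Second, the proof of \cite[Theorem 3]{FB} multiplies the probabilities of dependent events, a step that \eqref{eq:gauss} justifies here.

\begin{remark}[Complete bands]\label{rem:window}
The statement in \cite{FB} numbers the transverse samples $1,\dots,Q_dn_d$, while its proof treats them as filling $Q$ complete bands. With Definition \ref{def:op}, complete bands correspond to $0,\dots,Q_dn_d-1$, which is the window of Theorem \ref{th:noisy}. Without this shift the statement is false, as the following example shows.

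Take $D=3$, $N=K=Q=1$, $\lambda=2h$, $T_2=T_3=B/m$ and $g=a\prod_d\phi(x_d)$, where $\phi(t)=\sin(t)/t$. Fix $B$ and $T_1$ small, so that the hypotheses hold for large $m$ and for $a$ near $a_0=h/\phi(2B)^2$. The window $\{1\}\times\{1,\dots,m\}^2$ meets four bands, and meets band $[1,1]$ in one point. Lowering $a$ slightly from $a_0$ changes $M_{[1,1]}$ and none of the other three offsets, so a decoder must tell the two inputs apart. As $a\uparrow a_0$, the Euclidean distance between their noiseless data tends to $h$. The worst-case error probability is therefore at least $\Pr\{\sigma Z>h/2\}$ for every large $m$, whereas \eqref{eq:main} tends to $1$ as $m\to\infty$.
\end{remark}

\begin{remark}[Vanishing error for $D=2$]
When $D=2$, the constant $\kappa$ stays bounded as $T_2\to0$, so \eqref{eq:main} does not tend to $1$. In the setting of Theorem \ref{th:noisy}, one can instead round every cell after the first using the whole cell as $S$, predicting by $u[\bk-\be_1]$ along bands and by $u[\bk-n_d\be_d]$ across them. By \eqref{eq:bern}, \eqref{A1} and \eqref{A3}, the prediction error on $\gamma$ is at most
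\[
\beta=F\max\{T_1\Omega_1,B\Omega_2,\dots,B\Omega_D\}<h/2.
\]
Each $X$ now has variance $2\sigma^2/n$. The same proof gives success probability at least
\[
\Big(1-\e^{-n(h/2-\beta)^2/(4\sigma^2)}\Big)^{KQ-1}.
\]
For every $D\ge2$, this tends to $1$ as $n\to\infty$ with $f$, $B$, $T_1$, $K$, $Q$, $h$ and $\sigma$ fixed.
\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:op} (Well-defined folds)}]
Fix a band. Let $L(t)$ and $U(t)$ be the infimum and supremum of $g(t,\cdot)$ on $\mathcal{R}_{\bb}$, and let $I(t)=[L(t),U(t)]$. By \eqref{eq:bern}, both endpoints are $\Omega_1F$-Lipschitz. By \eqref{eq:bern}, the Cauchy--Schwarz inequality and \eqref{A1},
\[
U-L\le FB\sum_{d\ge2}\Omega_d<\min\{h/2,\,2\lambda-3h\}.
\]
We claim that
\[
I(\tau_r)-\varepsilon_r\subseteq[-\lambda+h,\lambda-h].
\]
For $r=0$, the lower endpoint lies in $[-\lambda+h,-\lambda+2h)$ by the choice of $M_{\bb}$, and the length is less than $2\lambda-3h$. Suppose the claim holds for $r$ and $\tau_{r+1}$ exists. By continuity, $I(\tau_{r+1})-\varepsilon_r$ has upper endpoint $\lambda$ or lower endpoint $-\lambda$. In the first case it lies in $(\lambda-h/2,\lambda]$. The sign is then $+1$, and the fold moves the interval into $(\lambda-3h/2,\lambda-h]\subseteq(0,\lambda-h]$. The second case is symmetric, so the claim follows.

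Consequently $L$ or $U$ changes by at least $h$ from $\tau_r$ to $\tau_{r+1}$, which gives the separation. Infinitely many folds would force $\tau_r\to\infty$. This is incompatible with changes of size $h$, since $L(t),U(t)\to0$ by the Riemann--Lebesgue lemma. The same argument applies to the reflected input.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:margin} (Rounding margin)}]
Write $E=\|\gamma-P_d\gamma\|_\infty$. For the one-term predictor, $E\le\delta_d$ and $v_d=2$, and we use \eqref{eq:step} when $N\ge2$.
\begin{itemize}
\item If $N=1$, then $\sqrt2\rho_d=h/2-\e\,\delta_d\le h/2-E$.
\item If $N\ge3$, then $E<h/4$ and $\sqrt2\rho_d\le h/4$.
\item If $N=2$ and $d\ge2$, then $E<h/8$ and $\sqrt2\rho_d\le\sqrt2\,h/4<3h/8$.
\end{itemize}
It remains to treat $N=2$, $d=1$. This predictor is exact on affine functions of $x_1$. Expand $g$ to first order in $x_1$ about $(k_1-1)T_1$. By \eqref{eq:bern}, the remainders at $k_1T_1$ and $(k_1-3)T_1$ give
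\[
E\le\Big(\frac{T_1^2}{2}+\frac12\cdot\frac{(2T_1)^2}{2}\Big)\Omega_1^2F
=\frac32(T_1\Omega_1)^2F\le(T_1\Omega_1\e)^2F=\frac h2-2\rho_1.
\]
Since $\sqrt{v_1}=\sqrt{7/2}<2$, the proof is complete.
\end{proof}

\section{Conclusion}

Under the sampling conditions of \cite{FB}, multi-dimensional modulo-hysteresis samples can be unfolded without detecting pulses.
\begin{itemize}
\item Without noise, the conditions imply Itoh's condition, and rounding between neighbors recovers the input up to a constant.
\item With independent Gaussian noise and complete bands, rounding averages attains the probability bound stated in \cite{FB} for every $N$.
\end{itemize}
We have not tried to optimize the exponents. The best error rate for this operator remains to be determined.

\end{document}
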